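# Identification of Best Models by the Minimal Representation Method: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Segen and Sanderson proved that minimizing [model size − log likelihood] over a finite class of Markov models eventually selects a best model of a stationary ergodic source, even if every model is wrong. This paper determines when that conclusion holds for an infinite class. In their full setting, it holds for every encoding of the models if and only if the likelihood ratios obey a maximal inequality on events of probability close to one. For finite-alphabet chains of bounded order, with a unique best model and a weakly dependent source, each individual encoding is decided by an explicit series. Convergence gives identification almost surely, and divergence gives infinitely many errors almost surely. Exact thresholds follow for smooth families, for shortest-program codes, and for the floating point code of Segen and Sanderson.

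**Table of Contents**

1. Introduction
2. Minimal Representation Criterion and Best Models
3. Properties of $q_n^*$
4. Choice of the Representation
5. Applications

## 1 Introduction

A class of statistical models seldom contains the process that produced the data. The natural demand on an inference procedure is then that it find the best approximation the class offers, and keep to it as observations accumulate.

Let $Q$ be a countable class of models, and let $s(q)$ be the number of bits used to describe the model $q$. Given $x^n=x_1,\dots,x_n$, the minimal representation method selects a minimizer $q_n^*$ of

$$r(q,x^n)=s(q)-\log P_q(x^n).$$

This rule, now usually called two-part minimum description length, goes back to Wallace and Boulton [22], Rissanen [17], and Segen and Sanderson [19]. The principal limit theorem of [19], its Lemma 4, concerns a stationary ergodic source and stationary Markov models. It states that if $s$ is bounded, so that $Q$ is finite, then almost surely $q_n^*$ is a best model for all large $n$. We call this behavior *identification*.

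For infinite classes that contain the source, identification was established by Barron [1] and Barron and Cover [2]. Poland and Hutter [16] and Hutter [9] obtained stabilization and prediction theorems for general processes in the class. When the source is outside the class, Grünwald and Langford [7] showed that the method can fail, and Zhu and Srebro [24] found the worst-case size of the failure in classification.

The positive results for wrong models give sufficient conditions. For independent data the main one is the central condition, which makes a power of each likelihood ratio a supermartingale and holds for convex classes [12], [5]. For dependent data, Sunehag and Hutter [25] pass from finite to countable classes by assuming that large models eventually lose. Shalizi [20] studies Bayesian posteriors under sieve conditions; see also the counterexamples of Mildner [13]. Following Hannan and Quinn [8], Nishii [15] and Sin and White [21] treat finitely many parametric families with penalties that depend on $n$. I know of no published necessary and sufficient condition for identification in a countable class of wrong models.

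This paper gives three. Section 2 characterizes identification under all codes, with no assumptions beyond those of [19] and the existence of a best model (Theorem 1). That condition is general but not explicit. Section 3 contains the main result, an explicit test for each given code (Theorem 2). It requires a finite alphabet, bounded order, a unique best model and a regular source, and I do not obtain an explicit test without these restrictions. Section 4 makes the condition of Theorem 1 explicit in the same setting (Theorem 3). Section 5 evaluates the tests and shows that the code recommended in [19] fails on a second order binary chain once its correlation reaches $\ln(4/3)/\ln 12\approx0.116$.

## 2 Minimal Representation Criterion and Best Models

The source $P$ is stationary and ergodic on a countable alphabet. Each $P_q$ is stationary and Markov of some finite order, and the orders need not be bounded. We write $\log$ for the binary and $\ln$ for the natural logarithm.

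A *code* is a function $s:Q\to\{0,1,2,\dots\}$ with $\sum_q2^{-s(q)}<\infty$. Adding a constant turns it into the length function of a prefix code and does not change $q_n^*$. Only finitely many models have size below a given bound.

For a model of order at most $k$ and a word $w$ of length $k+1$, put

$$f_q(w)=-\ln P_q(w_{k+1}\mid w_1,\dots,w_k),\qquad H(q)=E f_q(x^{k+1}),$$

with $f_q(w)=\infty$ if $P_q(w)=0$. Let $B^*$ be the set of models at which $H$ has a finite minimum. For a source of finite entropy these are the best models of [19], whose divergence is $H(q)$ less the entropy rate. The case of empty $B^*$ is treated in Lemma 5 of [19], so we assume throughout that $B^*$ is not empty.

**Definition**

*Identification* is the event that, for all large $n$, every minimizer of $r(\cdot,x^n)$ belongs to $B^*$. *Failure* is the event that $q_n^*\notin B^*$ infinitely often and $\limsup_n s(q_n^*)=\infty$, however ties are broken.

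Let $R_n=\min_{b\in B^*}r(b,x^n)$. It is finite almost surely.

**Lemma 1**

The following hold almost surely.

(i) If, for some $n_0$, only finitely many $q\notin B^*$ satisfy $r(q,x^n)\le R_n$ at some $n\ge n_0$, then identification occurs.

(ii) If infinitely many $q\notin B^*$ satisfy $r(q,x^n)<R_n$ at some $n$, then failure occurs.

**Proof**

By the ergodic theorem $-n^{-1}\ln P_q(x^n)\to H(q)$. Hence almost surely

$$r(q,x^n)-R_n\to\infty\quad\text{for every }q\notin B^*.\tag{1}$$

This gives (i). For (ii), at any fixed $n$ only finitely many models have $s(q)<R_n$. So the inequality in (ii) holds at arbitrarily late times, and at those times $q_n^*\notin B^*$. By (1) infinitely many different models are selected, and their sizes are unbounded. ∎

Fix the sizes of the best models. For $q\notin B^*$ define

$$L_q=\sup_n 2^{R_n}P_q(x^n).$$

This variable does not depend on the sizes of the other models, and it is almost surely finite by (1).

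**Theorem 1**

The following statements are equivalent.

(a) Identification has probability one for every code with the given sizes on $B^*$.

(b) For each $\varepsilon>0$ there are an event $E$ with $P(E)\ge1-\varepsilon$ and a constant $C$ such that

$$P(E\cap\{L_q>t\})\le C/t\quad\text{for all }q\notin B^*,\ t>0.\tag{2}$$

**Proof**

Assume (b). Then

$$\sum_{q\notin B^*} P(E\cap\{L_q\ge2^{s(q)}\})\le2C\sum_q2^{-s(q)}<\infty .$$

By the Borel–Cantelli lemma and Lemma 1(i), identification occurs almost surely on $E$. Let $\varepsilon\to0$.

The converse uses the exhaustion argument of Nikishin's factorization theorem [14]. Suppose (b) fails for some $\varepsilon$. For $i\ge1$, call an event $F$ *$i$-admissible* if there are $q\notin B^*$ and $t>0$ with $F\subseteq\{L_q>t\}$ and $P(F)>8^i/t$.

Take a maximal family of disjoint $i$-admissible events, which is necessarily countable. By maximality the complement of its union satisfies (2) with $C=8^i$. The union therefore has probability greater than $\varepsilon$. Choose finitely many members $F_{ij}$, with associated $q_{ij}$ and $t_{ij}$, whose union $G_i$ still has probability greater than $\varepsilon$. Disjointness gives $\sum_j1/t_{ij}\le8^{-i}$.

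Since $\sum_{i,j}2^i/t_{ij}\le1/3$, there are positive numbers $u_q$, $q\notin B^*$, with sum less than one and $u_{q_{ij}}\ge2^i/t_{ij}$ for all $i,j$. Set $s(q)=\lceil-\log u_q\rceil$. On $G_i$ we have $\sup_q2^{-s(q)}L_q>2^{i-1}$.

With probability at least $\varepsilon$, infinitely many $G_i$ occur, and then this supremum is infinite. Each $L_q$ is finite, so infinitely many $q$ have $L_q>2^{s(q)}$. Lemma 1(ii) gives failure, contrary to (a). ∎

For finite $Q$, condition (b) holds with $E=\{\max_qL_q\le C\}$ and $C$ large. This recovers the identification theorem of [19]. If the source is in $Q$, or if the ratios $P_q(x^n)/P_b(x^n)$ are supermartingales for some $b\in B^*$, Ville's inequality gives (2) on the whole space.

## 3 Properties of $q_n^*$

We now decide identification for a single code. Let the alphabet $A$ be finite, fix $k$, and put $d=|A|^{k+1}$. Functions on words of length $k+1$ are regarded as vectors in $\mathbb R^d$. Let $p$ be the vector of source probabilities of these words, and let $S_n$ be the vector of their counts in $x^{n+k}$, minus $np$. Put $\Lambda(t)=\ln\ln(t+16)\ge1$.

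The following assumptions are in force for the rest of the paper.

1. Every model has order at most $k$, and $B^*=\{b\}$.
2. $p(w)>0$ for every word $w$.
3. There is a positive semidefinite matrix $\Gamma$ such that the source can be realized together with a standard Brownian motion $W$ in $\mathbb R^d$ satisfying, almost surely,
$$|S_{\lfloor t\rfloor}-\Gamma^{1/2}W(t)|=O\big(\sqrt{t/\Lambda(t)}\big).$$
4. Every vector in the kernel of $\Gamma$ has the form $c+g(w_2,\dots,w_{k+1})-g(w_1,\dots,w_k)$.

Assumption 3 holds for every stationary source with strong mixing coefficients $O(n^{-4})$. Indeed, Kuelbs and Philipp [11, Theorem 4] show that the centered partial sums of a bounded stationary $\mathbb R^d$-valued sequence with this mixing rate are almost surely within $O(t^{1/2-\lambda})$ of a Brownian motion, for some $\lambda>0$. Its covariance is the limiting covariance of the sums.

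Assumptions 2–4 all hold for a Markov source of any finite order with positive transition probabilities. Only assumption 4 needs an argument. By Poisson's equation, $\langle v,S_n\rangle$ is a martingale with stationary increments of variance $\langle v,\Gamma v\rangle$, plus a telescoping term. If that variance is zero, the increments vanish on every transition. Then $v-\langle v,p\rangle$ sums to zero around every closed path in the graph with vertices $A^k$ and edges $A^{k+1}$. This graph is strongly connected, so $v$ has the required form.

Define

$$v_q=f_b-f_q,\qquad \Delta_q=H(q)-H(b),\qquad Q_1=\{q:0<\Delta_q\le1\},$$

and for $q\in Q_1$ let $\sigma_q^2=\langle v_q,\Gamma v_q\rangle$. Thus $-\Delta_q$ and $\sigma_q^2$ are the drift and the variance rate of the log likelihood ratio of $q$ to $b$. The letter $C$ denotes finite constants that do not depend on $q$.

**Lemma 2**

(i) Almost surely, for all large $n$, every $q$ with $\Delta_q>1$ has $r(q,x^n)>r(b,x^n)$.

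(ii) The transition probabilities of the models in $Q_1\cup\{b\}$ are bounded below by some $\beta>0$.

(iii) For $q\in Q_1$ we have $|v_q|\le C$ and $0<\Delta_q\le|v_q|\le C\sigma_q$.

**Proof**

(i) Choose $0<\varepsilon<1$ with $(1-\varepsilon)(H(b)+1)>(1+\varepsilon)H(b)$. Eventually every word count in $x^{n+k}$ lies between $(1-\varepsilon)np(w)$ and $(1+\varepsilon)np(w)$. Then

$$(\ln2)\,r(q,x^{n+k})\ge(1-\varepsilon)nH(q)\quad\text{for all }q,$$

while $(\ln2)\,r(b,x^{n+k})\le(1+\varepsilon)nH(b)+C$.

(ii) We have $0\le f_q(w)\le(H(b)+1)/p(w)$.

(iii) The first bound follows from (ii), and $\Delta_q=-\langle v_q,p\rangle\le|v_q|$. For the last bound, use assumption 4 to write

$$v_q(w)=u(w)+c+g(w_2,\dots,w_{k+1})-g(w_1,\dots,w_k),$$

with $u$ orthogonal to the kernel of $\Gamma$ and $\max g=0$. Then $\omega=\max|u|$ is at most $C\sigma_q$.

Run the chain $b$ from a state $z\in A^k$. Let $z_j$ be its state after $j$ steps, and let $U_j$ be the sum of $u$ over those steps. The $P_q$-probabilities of all paths from $z$ add up to one, so

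$$e^{g(z)}=e^{jc}\,E_z\,e^{U_j+g(z_j)}.$$

Letting $j\to\infty$ gives $|c|\le\omega$. Next take $j=k$ and $g(z)=0$, and put $\mu=\min e^g$. Each state is reached in $k$ steps with probability at least $\beta^k$, so

$$1\le e^{2k\omega}\big(1-\beta^k(1-\mu)\big).$$

Hence $1-\mu\le2k\omega\beta^{-k}$. If the right side is at most $1/2$, then $\max|g|=-\ln\mu\le4k\omega\beta^{-k}$, and $|v_q|\le C\omega$. Otherwise $\omega$ exceeds a fixed positive number, and $|v_q|\le C\omega$ because $v_q$ is bounded. ∎

We can now form the test. Fix a word $y\in A^k$, which will be the first $k$ observations. For $q\in Q_1$ put

$$\theta_q=\frac{2\Delta_q}{\sigma_q^2},\qquad \eta_q=\theta_q\Gamma^{1/2}v_q,$$

$$\ell_q=(\ln2)\,[r(q,y)-r(b,y)],\qquad a_q=\theta_q\max(\ell_q,0).$$

The number $\theta_q$ is the diffusion form of the adjustment coefficient of ruin theory, and $a_q$ acts as the effective size of the model. Neither $\theta_q$ nor $\eta_q$ depends on the code. Lemma 2, which also gives $P_q(y)\ge\beta^k$, yields

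$$\ell_q=s(q)\ln2+O(1),\qquad 0<|\eta_q|=\theta_q\sigma_q\le C,\qquad \theta_q|v_q|\le C|\eta_q|.\tag{3}$$

**Definition**

For nonzero vectors let

$$\delta(\eta,\eta')=\frac{|\eta-\eta'|}{|\eta|+|\eta'|}.$$

A set is *$m$-separated* if $\delta\ge m^{-1/2}$ for any two of its points. Let $N_y(m)\le\infty$ be the supremum of the cardinalities of $m$-separated subsets of $\{\eta_q:q\in Q_1,\ a_q\le m\}$. The *representation series* is

$$\Sigma_y=\sum_{m=1}^\infty e^{-m}N_y(m).$$

Call $\{\eta:2^{-j-1}<|\eta|\le2^{-j}\}$, for integer $j$, the $j$th *shell*. If $\delta(\eta,\eta')\le x\le1/3$, then $|\eta|/2\le|\eta'|\le2|\eta|$ and $|\eta'-\eta|\le3x|\eta|$. Comparing volumes of disjoint balls, an $m$-separated set has at most

$$(3\sqrt m)^d\ \text{ points in a shell},\qquad(1+6x\sqrt m)^d\ \text{ points }\eta'\text{ with }\delta(\eta,\eta')\le x\le\tfrac13.\tag{4}$$

We first solve a Brownian problem. Put

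$$Y(\eta)=\sup_{t\ge0}\big[\langle\eta,W(t)\rangle-t|\eta|^2/2\big].$$

A one-dimensional Brownian motion with variance rate $\sigma^2$ and drift $-\mu<0$ reaches the level $x\ge0$ with probability $e^{-2\mu x/\sigma^2}$. In particular $P\{Y(\eta)\ge x\}=e^{-x}$. The use of exponential martingales below follows Robbins and Siegmund [18].

**Lemma 3**

Let $\eta,\eta'\ne0$ and $x,x'>0$.

(i) If $\varepsilon>0$ and $4d\varepsilon^2<1$, then

$$P\Big\{\sup_{|\zeta-\eta|\le\varepsilon|\eta|}Y(\zeta)\ge x\Big\}\le2d\,e^{-x(1-4d\varepsilon^2)}.$$

(ii) With $\delta=\delta(\eta,\eta')$,

$$P\{Y(\eta)\ge x,\ Y(\eta')\ge x'\}\le e^{-(x+x')(1+\delta^2)/2}.$$

**Proof**

(i) Let $R=\sqrt d\,\varepsilon|\eta|<|\eta|/2$. The ball lies in the convex hull of the $2d$ points $\zeta_i$ obtained by moving $\eta$ by $\pm R$ along a coordinate axis. The function

$$\zeta\mapsto\langle\zeta,W(t)\rangle-t|\zeta|^2/2+t|\zeta-\eta|^2/2$$

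is affine. So the supremum in (i) is at most

$$\max_i\ \sup_t\big[\langle\zeta_i,W(t)\rangle-t(|\zeta_i|^2-R^2)/2\big].$$

The $i$th term reaches $x$ with probability $\exp[-x(1-R^2/|\zeta_i|^2)]$, and $R^2/|\zeta_i|^2\le4d\varepsilon^2$.

(ii) Let $X(t)=\langle\eta,W(t)\rangle-t|\eta|^2/2-x$, define $X'$ likewise, and put $\lambda=(1+\delta^2)/2\le1$. Since $\delta|\eta+\eta'|\le|\eta-\eta'|$, the parallelogram law gives

$$\lambda|\eta+\eta'|^2\le|\eta|^2+|\eta'|^2.$$

Hence $e^{\lambda(X+X')}$ is a supermartingale.

Let $T$ be the first time at which $\max(X,X')=0$. On $\{T<\infty\}$ one process is at zero and the other is at $X(T)+X'(T)\le0$. By the strong Markov property, the second one reaches zero with conditional probability $e^{X(T)+X'(T)}\le e^{\lambda(X(T)+X'(T))}$. Optional stopping bounds the expectation of this quantity on $\{T<\infty\}$ by $e^{-\lambda(x+x')}$. ∎

The next lemma is a test of Kolmogorov–Erdős type [4] for an arbitrary countable family of linear boundaries. Related questions for general regions have answers in terms of thermal capacity [6]. Here a direct count suffices.

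**Lemma 4**

(i) If $\Sigma_y<\infty$, then almost surely, for every $c$, the numbers $a_q$ are bounded on $\{q:Y(\eta_q)\ge a_q-c\}$.

(ii) If $\Sigma_y=\infty$, then $\sup_q[Y(\eta_q)-a_q]=\infty$ almost surely.

**Proof**

Fix an integer $c\ge0$. Constants in this proof depend only on $c$ and $d$.

(i) Let $m>36d+c+1$. Choose a maximal $m$-separated subset of $\{\eta_q:a_q\le m\}$. The balls of radius $3m^{-1/2}|\eta|$ about its points $\eta$ cover that set. By Lemma 3(i), the probability that some $q$ with $m-1<a_q\le m$ has $Y(\eta_q)\ge a_q-c$ is at most

$$2d\,N_y(m)\,e^{-(m-1-c)(1-36d/m)}\le C e^{-m}N_y(m).$$

Apply the Borel–Cantelli lemma, and intersect the resulting events over $c$.

(ii) Choose finite $m$-separated sets $Z_m\subseteq\{\eta_q:a_q\le m\}$, only finitely many of them nonempty. For $\eta\in Z_m$ consider the event $F_{m,\eta}=\{Y(\eta)\ge m+c\}$. The sum $\mu$ of the probabilities of these events can be made arbitrarily large.

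Take $F=F_{m,\eta}$ and $F'=F_{m',\eta'}$, possibly equal, and let $\delta=\delta(\eta,\eta')$. Call the pair *remote* if $(m+m'+2c)(1-\delta^2)\le2$. For a remote pair, Lemma 3(ii) gives

$$P(F\cap F')\le e\,P(F)P(F').$$

For any pair, the geometric mean of the bound in Lemma 3(ii) and the bound $\min(P(F),P(F'))$ gives

$$P(F\cap F')\le\sqrt{P(F)P(F')}\;\psi,\qquad\psi=e^{-|m-m'|/4}\,e^{-(m+m')\delta^2/4}.$$

We claim that, for fixed $F$, the sum of $\psi$ over all $F'$ not remote from $F$ is at most $C$. It suffices to bound the sum of the second factor over $\eta'\in Z_{m'}$, uniformly in $m$ and $m'$. There are two cases.

*Points with $\delta\le1/3$.* Group them according to $i\le\delta\sqrt{m'}<i+1$. By (4) they contribute at most $\sum_{i\ge0}(6i+7)^de^{-i^2/4}$.

*Points with $\delta>1/3$.* We have

$$1-\delta^2\le\frac{4\min(|\eta|,|\eta'|)}{\max(|\eta|,|\eta'|)}.$$

In a pair that is not remote, the two norms therefore differ by a factor less than $2(m+m'+2c)$. So $\eta'$ lies in one of at most $C(m+m')$ shells. By (4) these points contribute at most $C(m+m')(3\sqrt{m'})^de^{-(m+m')/36}$, which is bounded. This proves the claim.

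Using $2\sqrt{P(F)P(F')}\le P(F)+P(F')$ and symmetry, we obtain

$$\sum_{F,F'}P(F\cap F')\le e\mu^2+C\mu.$$

By the second moment inequality of Chung and Erdős [3], at least one of the events occurs with probability at least $\mu^2/(e\mu^2+C\mu)$. Each event implies $\sup_q[Y(\eta_q)-a_q]\ge c$. Letting $\mu\to\infty$ and then $c\to\infty$, the supremum is infinite with probability at least $1/e$.

Finally, fix $T$ and replace $W(t)$ by $W(\max(t,T))-W(T)$. This changes each $Y(\eta_q)$ by at most $\sup_q|\eta_q|\,\sup_{t\le T}|W(t)|$, which is finite by (3). So the event that the supremum is infinite is a tail event of the increments of $W$. It has probability one by Kolmogorov's zero–one law. ∎

**Theorem 2**

Under assumptions 1–4, the following hold for every code and every $y\in A^k$.

(i) If $\Sigma_y<\infty$, identification occurs almost surely on $\{x^k=y\}$.

(ii) If $\Sigma_y=\infty$, failure occurs almost surely on $\{x^k=y\}$.

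(iii) $P\{q_n^*=b\}\to1$ if and only if $\{q\in Q_1:\theta_qs(q)\le M\}$ is finite for every $M$.

**Proof**

We transfer Lemma 4 by the invariance principle, as is done for classical integral tests in [10]. For $q\in Q_1$ put

$$D_q(t)=\theta_q\langle v_q,S_{\lfloor t\rfloor}\rangle-t|\eta_q|^2/2,\qquad X_q(t)=\langle\eta_q,W(t)\rangle-t|\eta_q|^2/2.$$

Since $|\eta_q|^2/2=\theta_q\Delta_q$, on $\{x^k=y\}$ we have

$$\theta_q(\ln2)\,[r(b,x^{n+k})-r(q,x^{n+k})]=D_q(n)-\theta_q\ell_q.\tag{5}$$

The function $D_q$ decreases between integers, so its supremum over $t\ge0$ equals its supremum over integers.

By (3), assumption 3 and the law of the iterated logarithm, there is an almost surely finite $K$ such that, for all $q\in Q_1$ and $t\ge0$,

$$|D_q(t)-X_q(t)|\le K|\eta_q|\sqrt{(t+1)/\Lambda(t)},\tag{6}$$

$$\max(D_q(t),X_q(t))\le K|\eta_q|\sqrt{(t+1)\Lambda(t)}-t|\eta_q|^2/2.$$

Suppose that $t\ge1$ and one of the two processes is nonnegative at $t$. The second inequality gives $|\eta_q|\le2K\sqrt{(t+1)\Lambda(t)}/t$, and then the right side of (6) is at most $4K^2$. For $t\le1$ it is at most $\sqrt2K\sup_q|\eta_q|$. Both processes start at zero, so only their nonnegative values affect their suprema. Therefore, almost surely,

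$$\sup_{q\in Q_1}\Big|\sup_nD_q(n)-Y(\eta_q)\Big|<\infty.\tag{7}$$

(i) We first show that $\{q\in Q_1:a_q\le m\}$ is finite for each $m\ge9$. Since $N_y(m)<\infty$, each corresponding $\eta_q$ has $\delta<1/3$ from one of finitely many nonzero vectors. Hence $|\eta_q|$, and with it $\theta_q=|\eta_q|/\sigma_q$, is bounded away from zero. Then $\ell_q$ is bounded above, and by (3) so is $s(q)$.

Lemma 4(i) and (7) now show that $\sup_nD_q(n)<a_q$ for all but finitely many $q\in Q_1$. For such $q$ we have $a_q>0$, so $a_q=\theta_q\ell_q$. By (5), $q$ is strictly worse than $b$ at every sample size from $k$ on. Lemma 2(i) and Lemma 1(i) give identification.

(ii) Each $Y(\eta_q)$ is finite. By Lemma 4(ii) and (7), infinitely many $q$ have $\sup_nD_q(n)>a_q\ge\theta_q\ell_q$. Now use (5) and Lemma 1(ii).

(iii) Suppose the stated sets are finite. By (3), so are the sets $\{q\in Q_1:\theta_q\ell_q\le M\}$, for each $y$. Also

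$$D_q(n)\le C|\eta_q||S_n|-n|\eta_q|^2/2\le C^2|S_n|^2/(2n),$$

and the last expression is bounded in probability by assumption 3. By (1), (5) and Lemma 2(i),

$$\limsup_nP\{q_n^*\ne b\}\le\limsup_nP\{C^2|S_n|^2/(2n)>M\}.$$

The right side tends to zero as $M\to\infty$.

Conversely, let $\theta_qs(q)\le M$ along an infinite sequence of distinct models. Along it $\theta_q\to0$ and $\eta_q\to0$, and $\theta_q\ell_q$ is bounded above uniformly in $y$. At $n_q=\lceil|\eta_q|^{-2}\rceil$, inequality (6) shows that $D_q(n_q)$ converges in law to a normal variable with mean $-1/2$ and variance one. By (5), the probability that $q$ beats $b$ at sample size $n_q+k$ stays bounded away from zero. ∎

## 4 Choice of the Representation

For a finite class the encoding of the models has no effect on identification. Theorem 2 shows that for an infinite class it can be decisive. We now find the classes for which it still has no effect.

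Let $\nu(m)$ be the number of shells that contain some $\eta_q$ with $a_q\le m$. Points in shells whose indices differ by at least two have $\delta>1/3$. Together with (4), this gives

$$\nu(m)/2\le N_y(m)\le(3\sqrt m)^d\,\nu(m),\qquad m\ge9.$$

The function $N_y$ is nondecreasing, and by (3) the indices of occupied shells are bounded below. Two convenient rules follow.

- **(A)** If $\sum_ie^{-a_{q_i}}=\infty$ for a sequence of models with boundedly many terms in each shell, then $\Sigma_y=\infty$.
- **(B)** If, for some $\gamma>1$, every model in every shell $j\ge1$ has $a_q\ge\gamma\ln j-C$, then $\Sigma_y<\infty$.

For (A), sum the lower bound against $e^{-m}$. For (B), use $\nu(m)\le Ce^{m/\gamma}$.

Let $\Theta_j$ be the infimum of $\theta_q$ over the models in shell $j$, with $\Theta_j=\infty$ for an empty shell. These numbers depend only on the source and the class.

**Theorem 3**

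Under assumptions 1–4, identification has probability one for every code if and only if

$$\sum_{j:\ \Theta_j<1}\exp\Big(-\frac{c}{1-\Theta_j}\Big)<\infty\quad\text{for some }c>0.\tag{8}$$

If (8) does not hold, some code fails with probability one.

**Proof**

Assume (8), and fix a code and a word $y$. Only finitely many shells have $\Theta_j<1/2$. When $\Theta_j<1$, put $M_j=2c/(1-\Theta_j)$. Call a model in shell $j$ *exceptional* if $\Theta_j<1/2$, or if $\Theta_j<1$ and $a_q>M_j$.

Let $q$ be a model that is not exceptional. If $\theta_q\ge1$, then $a_q\ge\ell_q$. Otherwise $1/2\le\Theta_j\le\theta_q<1$ and $a_q\le M_j$, so

$$\ell_q-a_q\le a_q(1-\theta_q)/\theta_q\le4c.$$

In both cases $e^{-a_q}\le C2^{-s(q)}$. By (4),

$$N_y(m)\le\#\{q\text{ not exceptional}:a_q\le m\}+(3\sqrt m)^d\big(C+\#\{j:M_j\le m\}\big).$$

Multiply by $e^{-m}$, sum, and use $m^{d/2}e^{-m}\le Ce^{-m/2}$. This gives

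$$\Sigma_y\le C\sum_q2^{-s(q)}+C+C\sum_{j:\ \Theta_j<1}e^{-M_j/2}<\infty.$$

Theorem 2(i) applies.

Now suppose that (8) does not hold. In each shell with $\Theta_j<1$ choose a model $q_j$ whose value $\theta_j=\theta_{q_j}$ satisfies $1-\theta_j\ge(1-\Theta_j)/2$. For every $i\ge1$ the series $\sum_je^{-i/(1-\theta_j)}$ diverges, and its terms are at most $2^{-i}$. We can therefore choose disjoint finite sets of indices $I_1,I_2,\dots$ such that

$$2^{-i}\le\sum_{j\in I_i}u_j\le2^{1-i},\qquad\text{where }u_j=e^{-i/(1-\theta_j)}\text{ for }j\in I_i.$$

Set $s(q_j)=\lceil-\log u_j\rceil$ for these indices. Since $\sum u_j<\infty$, this extends to a code on $Q$. By (3), for every $y$ and $j\in I_i$,

$$e^{-a_{q_j}}\ge C^{-1}u_j^{\theta_j}=C^{-1}e^iu_j.$$

The sum over $I_i$ is at least $C^{-1}(e/2)^i$. Rule (A) and Theorem 2(ii) give failure almost surely. ∎

## 5 Applications

### 1. Smooth families of Markov chains

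Let $\xi$ range over a compact set $\Xi\subset\mathbb R^l$. Let the transition probabilities of $P_\xi$ be positive and three times continuously differentiable near $\Xi$. Suppose that $H$ has a unique minimum on $\Xi$, at an interior point $\xi_0$. Let $Q$ consist of the points of $\Xi$ with finite binary expansions, and let $\xi_0\in Q$.

Write $J$ for the Hessian of $H$ at $\xi_0$. Write $V=G^{\mathsf T}\Gamma G$ for the limiting covariance of the score, where $G$ is the Jacobian of $f_\xi$ at $\xi_0$. These are the two information matrices of the theory of misspecified likelihood [23]. Assume that both are positive definite.

With $h=\xi-\xi_0$, Taylor expansion gives $2\Delta_\xi=h^{\mathsf T}Jh+O(|h|^3)$ and $\sigma_\xi^2=h^{\mathsf T}Vh+O(|h|^3)$. Hence, as $h\to0$,

$$\theta_\xi=\frac{h^{\mathsf T}Jh}{h^{\mathsf T}Vh}\,\big(1+O(|h|)\big).\tag{9}$$

By compactness, $\Delta_\xi\ge|h|^2/C$ and $\sigma_\xi\le C|h|$ throughout $Q_1$. With (3) and (9), this shows that $\theta_\xi$ is bounded away from zero and that $|\eta_\xi|$ lies between two positive multiples of $|h|$. By Theorem 2(iii), $P\{q_n^*=\xi_0\}\to1$ for every code. Almost sure behavior is different.

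**Corollary 1**

If $J-V$ is positive semidefinite, every code gives identification almost surely. Otherwise, the code in which $s(\xi)$ is the prefix Kolmogorov complexity of $\xi$ fails almost surely.

**Proof**

In the first case (9) gives $1-\Theta_j\le C2^{-j}$ for large $j$, so (8) holds.

In the second case, choose $h$ with finite binary expansions and $h^{\mathsf T}Jh<h^{\mathsf T}Vh$. For large $i$, the models $q_i=\xi_0+2^{-i}h$ have $\theta_{q_i}\le\theta'$ for some $\theta'<1$. Their complexity is at most $(1+o(1))\log i$. Thus $\sum_ie^{-a_{q_i}}=\infty$, and rule (A) applies. ∎

### 2. The floating point code

Section 4 of [19] writes each parameter in normalized floating point form and spends two bits on each ternary digit of the exponent and the mantissa. A nonzero number with binary exponent $i$ and $D$ significant binary digits then has size

$$\kappa\,[\log(1+|i|)+D]+O(1),\qquad\kappa=2/\log3.$$

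Zero has a fixed size, and the sizes of the coordinates are added.

Let $Z$ be the set of coordinates at which $\xi_0$ vanishes. For nonempty $T\subseteq Z$, let $\theta_T$ be the minimum of $h^{\mathsf T}Jh/h^{\mathsf T}Vh$ over nonzero $h$ supported in $T$. Put

$$\gamma=\kappa\min_{\emptyset\ne T\subseteq Z}|T|\,\theta_T,$$

with $\gamma=\infty$ if $Z$ is empty.

**Corollary 2**

The floating point code gives identification almost surely if $\gamma>1$, and fails almost surely if $\gamma\le1$.

**Proof**

Consider a model $q=\xi_0+h$ in shell $j$, with $j$ large, so that $|h|\le C2^{-j}$.

Suppose $h$ has a nonzero coordinate outside $Z$. That parameter differs from a fixed nonzero number with a finite binary expansion by a nonzero amount at most $C2^{-j}$. It therefore has at least $j-C$ significant digits, and $a_q\ge j/C-C$.

Otherwise the support $T$ of $h$ lies in $Z$, and each coordinate in $T$ has an exponent of magnitude at least $j-C$. Then $\ell_q\ge\kappa|T|\ln j-C$, and (9) gives $a_q\ge\gamma\ln j-C$. If $\gamma>1$, rule (B) applies.

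Now let $\gamma\le1$. Choose a set $T$ and a unit vector $h^*$ that attain the minima. Obtain $h^{(i)}$ by rounding each coordinate of $h^*$ to $\lceil\frac12\log\ln i\rceil$ significant digits, so that $|h^{(i)}-h^*|^2=O(1/\ln i)$. Put $q_i=\xi_0+2^{-i}h^{(i)}$ for large $i$.

The ratio in (9) is stationary at $h^*$ among vectors supported in $T$. Therefore

$$\theta_{q_i}\le\theta_T+O(1/\ln i),\qquad\ell_{q_i}\le\kappa|T|\big(\ln i+\tfrac12\ln\ln i\big)+C.$$

Hence $e^{-a_{q_i}}\ge1/(Ci\sqrt{\ln i})$. The sum diverges, and rule (A) applies. ∎

### 3. Order of a binary chain

Let $A=\{-1,1\}$. Under the model $\xi\in[-\frac12,\frac12]$, each symbol repeats the preceding one with probability $(1+\xi)/2$. Under the source, $x_n$ repeats $x_{n-2}$ with probability $(1+\rho)/2$, independently of the past, where $|\rho|<1$.

The source is a positive second order chain, so assumptions 2–4 hold. The products $z_n=x_nx_{n+1}$ form a symmetric two-state chain with correlations $\rho^{|i|}$. It follows that

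$$H(\xi)=\ln2-\tfrac12\ln(1-\xi^2),\qquad\xi_0=0,\qquad J=1,\qquad V=\frac{1+\rho}{1-\rho}.$$

The best model is the chain of order zero, and $\gamma=\kappa(1-\rho)/(1+\rho)$. Put

$$\rho_0=\frac{\kappa-1}{\kappa+1}=\frac{\ln(4/3)}{\ln12}\approx0.116.$$

The two corollaries give the following almost sure behavior.

| Source | Floating point code | Shortest-program code |
|---|---|---|
| $\rho\le0$ | identification | identification |
| $0<\rho<\rho_0$ | identification | failure |
| $\rho\ge\rho_0$ | failure | failure |

For $\rho<0$ every code gives identification. The likelihood ratios are nevertheless not supermartingales, since their one-step factors have conditional mean $1+\xi\rho z_{n-1}$.

For $\rho\ge\rho_0$ the floating point code reports a spurious first order dependence infinitely often, with estimates of unbounded size, although a best model exists. Lemma 6 of [19] infers the existence of a best model from bounded estimates. This example shows that the converse inference is false, and Theorem 2 determines, under assumptions 1–4, exactly when it is valid.

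## References

[1] A.R. Barron. *Logically smooth density estimation.* Ph.D. thesis, Stanford University, 1985.

[2] A.R. Barron and T.M. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37:1034–1054, 1991.

[3] K.L. Chung and P. Erdős. On the application of the Borel–Cantelli lemma. *Trans. Amer. Math. Soc.* 72:179–186, 1952.

[4] P. Erdős. On the law of the iterated logarithm. *Ann. of Math.* 43:419–436, 1942.

[5] T. van Erven, P.D. Grünwald, N.A. Mehta, M.D. Reid and R.C. Williamson. Fast rates in statistical and online learning. *J. Mach. Learn. Res.* 16:1793–1861, 2015.

[6] L.C. Evans and R.F. Gariepy. Wiener's criterion for the heat equation. *Arch. Rational Mech. Anal.* 78:293–314, 1982.

[7] P.D. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning* 66:119–149, 2007.

[8] E.J. Hannan and B.G. Quinn. The determination of the order of an autoregression. *J. Roy. Statist. Soc. B* 41:190–195, 1979.

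[9] M. Hutter. Discrete MDL predicts in total variation. *Adv. Neural Inform. Process. Syst.* 22:817–825, 2009.

[10] N.C. Jain, K. Jogdeo and W.F. Stout. Upper and lower functions for martingales and mixing processes. *Ann. Probab.* 3:119–145, 1975.

[11] J. Kuelbs and W. Philipp. Almost sure invariance principles for partial sums of mixing B-valued random variables. *Ann. Probab.* 8:1003–1036, 1980.

[12] J.Q. Li. *Estimation of mixture models.* Ph.D. thesis, Yale University, 1999.

[13] T. Mildner. Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214, 2026.

[14] E.M. Nikishin. Resonance theorems and superlinear operators. *Russian Math. Surveys* 25(6):125–187, 1970.

[15] R. Nishii. Maximum likelihood principle and model selection when the true model is unspecified. *J. Multivariate Anal.* 27:392–403, 1988.

[16] J. Poland and M. Hutter. Asymptotics of discrete MDL for online prediction. *IEEE Trans. Inform. Theory* 51:3780–3795, 2005.

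[17] J. Rissanen. Modeling by shortest data description. *Automatica* 14:465–471, 1978.

[18] H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 41:1410–1429, 1970.

[19] J. Segen and A.C. Sanderson. *Model inference and pattern discovery by minimal representation method.* Technical report, Carnegie-Mellon University, 1981.

[20] C.R. Shalizi. Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Statist.* 3:1039–1074, 2009.

[21] C.-Y. Sin and H. White. Information criteria for selecting possibly misspecified parametric models. *J. Econometrics* 71:207–225, 1996.

[22] C.S. Wallace and D.M. Boulton. An information measure for classification. *Computer Journal* 11:185–194, 1968.

[23] H. White. Maximum likelihood estimation of misspecified models. *Econometrica* 50:1–25, 1982.

[24] X. Zhu and N. Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110, 2025.

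[25] P. Sunehag and M. Hutter. Consistency of feature Markov processes. arXiv:1007.2075, 2010.
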